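# A Descent Inequality and Convergence Rates for Online BP Training of Piecewise Analytic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— One cycle of online backpropagation (BP) can increase the training error. This paper proves that such increases cannot accumulate. Consider a network of any depth with piecewise analytic activations, such as sigmoids or rectified linear units (ReLUs). While the weights stay in a fixed ball and the learning rates are at most a small number $\eta$, the error never exceeds an earlier value by more than $K\eta$. For the squared loss, it never exceeds an earlier value by more than the factor $1+K\eta$. The constant $K$ depends on the network, the data and the ball, but not on the number of cycles or the order within a cycle. Two consequences are: 1) for bounded weights and learning rates of order $m^{-\gamma}$, $0<\gamma\le1/2$, the error converges to a critical value at the rate $O(m^{-\gamma})$; and 2) if the error is coercive and has no nonoptimal critical value at or below its initial value, the dynamic learning rate of Zhang *et al.*, with a large scaling constant, drives it to the global minimum, at the rate $O(m^{-1/2})$ for their choice of offset. No convexity is assumed. An example shows that the linear dependence on $\eta$ is sharp.**

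***Index Terms*— Descent inequality, dynamic learning rate, last-iterate convergence, Lipschitz stratification, online backpropagation, ReLU networks.**

## I. Introduction

Online BP updates the weights after every training example, so the total error need not decrease. Deterministic analyses for smooth activations [1]–[3] bound the possible increase in each cycle and add up these bounds. This forces summability conditions on the learning rates.

Zhang, Xu, Huang and Wang [4] studied a rate that is not square summable. Following Nedić and Bertsekas [5], they tied it to the gap between the current error and the best error seen so far. They showed that the whole error sequence, and not merely its record values, converges to the global minimum. However, they assumed that every individual error is convex. With a sigmoid output these errors are bounded, so they are convex only if they are constant. Their work thus raises a question about actual networks: *how far can the error of online BP climb above a value that it has already reached?*

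For ReLU networks, a single cycle can raise the error by an amount proportional to the learning rate, so adding bounds over cycles gives nothing. Qualitative convergence and stability results are known [6]–[9]. The rates available for weakly convex functions [10] do not cover these networks. The closest quantitative results concern the subgradient method for a single function. Lai and Song [11] used Lipschitz stratifications to prove convergence of the iterates for steps of order $1/m$. Chzhen and Schechtman [12] used them to obtain rates for a measure of stationarity and to recover that convergence result.

This paper answers the question above. On any ball, the climb is at most a constant times the largest learning rate used, however long training lasts. To our knowledge, such a bound is new for nonconvex nonsmooth functions even in the case of the ordinary subgradient method. It yields a last-iterate rate whose exponent does not depend on the network, and a global convergence theorem for the dynamic rate of [4] without convexity.

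Section II formulates the procedure. Section III states the results, and Section IV proves them. Section V gives two examples, and Section VI concludes.

## II. Online BP Training and Assumptions

Let $w\in\mathbb R^d$ collect all weights, let $E_j$ be the error on example $j$, and put $E=\sum_{j=0}^{J-1}E_j$. Let $D_j(w)$ be the set of vectors that BP may return as the gradient of $E_j$ at $w$. Cycle $m$ starts from $w_{m,0}=w_m$ and computes

$$w_{m,l+1}\in w_{m,l}-\eta_mD_{j_m(l)}(w_{m,l}),\quad 0\le l<J,\qquad w_{m+1}=w_{m,J}.\tag{1}$$

Here $\eta_m>0$, and $j_m$ is an arbitrary permutation of the examples. For $m<n$ write

$$\eta_{m,n}=\max_{m\le i<n}\eta_i,\qquad t_{m,n}=\sum_{m\le i<n}\eta_i .$$

The dynamic learning rate of [4] is

$$\eta_m=\beta_m\frac{E(w_m)-E_m^{\rm best}+\delta_m}{C^2},\qquad 0<\underline\beta\le\beta_m\le2,\quad\delta_m>0.\tag{2}$$

For $m\ge1$, $E_m^{\rm best}$ is the least error among all iterates produced in the first $m$ cycles, including $w_m$. We set $E_0^{\rm best}=E(w_0)$.

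Throughout, *definable* means globally subanalytic, that is, definable in $\mathbb R_{\rm an}$ [13]. The closed ball of radius $R$ about the origin is $B_R$.

*Assumption 1:* Each $E_j$ is locally Lipschitz. Each $D_j$ is locally bounded, with nonempty values and closed graph. Both are definable on every ball. For each $j$, every open ball has a finite partition into definable $C^1$ submanifolds $M$ on which $E_j$ is $C^1$ and

$$\langle p,v\rangle=d(E_j|_M)(y)\,v\qquad(y\in M,\ p\in D_j(y),\ v\in T_yM).\tag{3}$$

*Remark 1:* Bolte and Pauwels [7] proved that BP produces conservative fields, and that definable conservative fields satisfy (3). Hence Assumption 1 holds for feedforward networks of any depth with analytic losses and continuous piecewise analytic activations, each piece being analytic across its endpoints. Sigmoid, tanh and ReLU units and weight decay are all covered. So is the subgradient method for a locally Lipschitz semialgebraic function, with $J=1$.

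The next assumption is used only in part 2) of Theorem 1. It holds for the networks above with the squared loss.

*Assumption 2:* Each $E_j$ is nonnegative. On every ball, $\sqrt{E_j}$ is Lipschitz and $|p|\le\text{const}\cdot\sqrt{E_j(w)}$ for $p\in D_j(w)$.

A point $w$ is *critical* if $0\in\operatorname{conv}\sum_jD_j(w)$. For smooth networks this means $\nabla E(w)=0$. Let $\mathcal C_R$ be the set of values of $E$ at critical points in $B_R$. This set is finite. Indeed, on a common refinement of the partitions, (3) makes each critical point a stationary point of a definable $C^1$ function on a manifold, and such a function has finitely many critical values.

## III. Main Results

*Theorem 1 (descent inequality):* Under Assumption 1, for every $R$ there are $K,\bar\eta>0$ with the following properties. Let $w_m,\dots,w_n\in B_R$ be generated by (1), with $\eta_{m,n}\le\bar\eta$.

1) We have
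$$E(w_n)\le E(w_m)-\frac{|w_n-w_m|^2}{K\,t_{m,n}}+K\eta_{m,n}.\tag{4}$$

2) If Assumption 2 also holds, then $E(w_n)\le(1+K\eta_{m,n})E(w_m)$.

*Remark 2:* The last term of (4) is a maximum of learning rates, not a sum. Without it, (4) is the familiar inequality for batch gradient descent on a smooth function. Part 2) remains informative at arbitrarily small errors and needs no nondegeneracy of the minimizers.

*Theorem 2:* Under Assumption 1, for every $R$ there are $K,\bar\eta>0$ and $\alpha\in(0,1)$ such that, for every run as in Theorem 1 and every $\lambda\in[K\eta_{m,n},1]$,

$$\sum_{\substack{m\le i<n\\ \operatorname{dist}(E(w_i),\,\mathcal C_R)\ge\lambda}}\eta_i\le K\lambda^{-\alpha}.\tag{5}$$

Thus a run in $B_R$ with a small constant rate $\eta$ spends only $O(\eta^{-1-\alpha})$ cycles at errors farther than $K\eta$ from the critical values.

*Theorem 3:* Let Assumption 1 hold and let $\{w_m\}$ be bounded. Suppose that $m^\gamma\eta_m$, $m\ge1$, lies between two positive constants, where $0<\gamma<1$. Then $E(w_m)$ converges to a critical value $E_\infty$. Moreover:

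1) if $\gamma\le1/2$, then $|E(w_m)-E_\infty|=O(m^{-\gamma})$, with a constant that may depend on the run;
2) if $\gamma>1/2$, then $w_m$ converges to a critical point.

*Theorem 4:* Let Assumption 1 hold, let $E(w)\to\infty$ as $|w|\to\infty$, and put $E^*=\min E$. Suppose that no critical point has its error in $(E^*,E(w_0)]$. Let $\delta_m\to0$ and $\sum\delta_m=\infty$. Then, for all sufficiently large $C$, the procedure (1), (2) has bounded weights and $E(w_m)\to E^*$. If $\delta_m=(m+1)^{-\gamma}$ with $0<\gamma\le1/2$, then

$$E(w_m)-E^*=O(m^{-\gamma}).$$

*Remark 3:* Theorem 4 keeps the coercivity assumption of [4], which weight decay ensures for nonnegative losses. It replaces convexity of every $E_j$ by Assumption 1 and a condition on critical values. It also supplies a rate, which for the offset used in the experiments of [4] is $O(m^{-1/2})$. It does not assert convergence of the weights.

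## IV. Proof of the Main Results

Fix $R$. In Sections IV-A and IV-B, $K$ denotes constants that may change from line to line and do not depend on the run. Lipschitz vector fields are extended by Kirszbraun's theorem when necessary.

We use standard properties of definable sets [13]: closure under first-order definitions, definable choice, the monotonicity theorem, uniform finiteness in families, polynomial boundedness and Puiseux expansions. We also use two deeper results.

*Fact 1 (uniform Lipschitz stratification):* Consider a definable family of compact sets $\mathcal X\subset\mathbb R^N$ of the same dimension, each having an isolated point. There are closed sets $\emptyset\ne S_0\subset S_1\subset\dots\subset S_{\dim\mathcal X}=\mathcal X$, definable in the family, such that $S_k\setminus S_{k-1}$ is empty or a $k$-dimensional $C^1$ manifold. Here $S_{-1}=\emptyset$. Call a Lipschitz field on $\mathcal X$ *stratified* if it is tangent to all these manifolds. For $k\ge1$, $q\in S_k\setminus S_{k-1}$ and a unit vector $v\in T_qS_k$, there is a stratified field $Y$ with

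$$Y(q)=v,\qquad\operatorname{Lip}Y\le K/\operatorname{dist}(q,S_{k-1}),$$

where $K$ depends only on the family.

This combines the theorem of Halupczok and Yin [14, Thm. 1.3.5], which gives Mostowski's conditions with uniform constants, with the extension property [15, Prop. 1.5]. The latter is applied to the field equal to $0$ on $S_{k-1}$ and to $v$ at $q$. Its constant depends only on $N$ and the constants in Mostowski's conditions.

*Fact 2 (Fefferman and Shvartsman [16, Thm. 1.2]):* Assign a compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If every set of at most $2^d$ points admits a $\Lambda$-Lipschitz selection, then the whole space admits a $K\Lambda$-Lipschitz selection, where $K$ depends only on $d$.

### A. Proof of Theorem 1

We first describe a class of curves that contains the interpolated runs of (1). A *state* is a triple $(x,u,p)$ with $x\in B_R$, $u=(u_j)\in\mathbb R^{Jd}$, $|u|\le1$, and $p=(p_j)$ with $p_j\in D_j(x+u_j)$. For a state, put

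$$g=\sum_jp_j,\qquad\Phi(x,u)=\sum_jE_j(x+u_j).$$

Along a definable curve of states, (3) gives, at all but finitely many points,

$$\Phi(x,u)'=\langle g,x'\rangle+\langle p,u'\rangle.\tag{6}$$

*Definition 1:* A Lipschitz curve $x(t)$ in $B_R$ is an *$\varepsilon$-trajectory* if there are $L,\rho>0$ with $L\rho\le\varepsilon$ such that, for almost every $t$, some state $(x(t),u,p)$ satisfies

$$\dot x=-g,\qquad|u|\le\rho,\qquad|p|\le L,\qquad|\Phi(x,u)-E(x)|\le\varepsilon .$$

For a Lipschitz curve $z$ and an interval $I=[a,a']$, let $h(I)$ be the diameter of $z(I)$, and put

$$A(I)=\sup_{\operatorname{Lip}X\le1}\Big|\int_I\langle X(z(t))-X(z(a)),\dot z(t)\rangle\,dt\Big|.$$

This quantity controls both the displacement of the curve and the area that it sweeps. Taking $X$ to be the identity, and estimating directly, we get

$$|z(a')-z(a)|^2\le2A(I),\qquad A(I)\le h(I)\operatorname{Lip}(z)\,|I|.\tag{7}$$

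*Lemma 1:* In the setting of Fact 1, let $z$ be a Lipschitz curve in $\mathcal X$. Suppose that $|\langle Y(z),\dot z\rangle|\le\operatorname{Lip}Y$ almost everywhere for every stratified $Y$. Then $A(I)\le K|I|$ for every $I$, where $K$ depends only on the family.

*Proof:* We show by downward induction on $k$ that there is $c_k\in(0,1]$ such that

$$h(I)\le c_k\operatorname{dist}(z(I),S_k)\ \Longrightarrow\ A(I)\le K|I|.\tag{8}$$

For $k=\dim\mathcal X$ the hypothesis makes $z$ constant on $I$. The case $k=-1$ is the lemma. Assume (8) for some $k\ge0$, write $c=c_k$, and consider $I$ with

$$0<h:=h(I)\le c_{k-1}\operatorname{dist}(z(I),S_{k-1}).$$

*Step 1: sheets.* Let $k\ge1$. Unless (8) already applies, there is $q\in S_k$ such that $z(I)$ lies within $r=2h/c$ of $q$. Let $U$ be the open ball of radius $10r$ about $q$. For small $c_{k-1}$ it misses $S_{k-1}$.

Fact 1 gives stratified fields $Y_1,\dots,Y_k$ whose values at $q$ form an orthonormal basis of $T=T_qS_k$. For small $c_{k-1}$ we have $\operatorname{Lip}Y_i\le1/h$, and throughout $U$ the $Y_i$ are nearly orthonormal and span a plane of slope at most $1$ over $T$. On $S_k\cap U$ this is the tangent plane.

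The set $S_k\cap U$ is a closed submanifold of $U$. Lifting line segments therefore shows that each of its points within $2r$ of $q$ lies on a *sheet*. By this we mean a graph, contained in $S_k\cap U$, of a $1$-Lipschitz $C^1$ map over the closed disc of radius $2r$ about $q$ in $q+T$.

Distinct sheets are disjoint, and each contains an isolated point of $S_k\cap(q+T^\perp)$. Their number $\nu$ is thus uniformly bounded. Call them $M_1,\dots,M_\nu$. On $z(I)$, the distance to $S_k$ equals the distance to their union.

For $k=0$, take the points of $S_0$ as sheets, with $T=\{0\}$, $U=\mathbb R^N$ and no fields $Y_i$.

*Step 2: removing one sheet.* Let $M$ be a sheet and $I'=[a,a']\subset I$. Suppose that $A(I'')\le K|I''|$ for every $I''\subset I'$ with $h(I'')\le c\operatorname{dist}(z(I''),M)$. We claim that $A(I')\le K|I'|$, with a larger constant.

Put $\varrho(t)=\max\{\operatorname{dist}(z(t),M),1/\operatorname{Lip}z\}$. Start from $t_0=a$, and write $z_i=z(t_i)$ and $\varrho_i=\varrho(t_i)$. Let $t_{i+1}$ be the first later time at which $|z-z_i|=c\varrho_i/4$, or $a'$ if there is none. This divides $I'$ into finitely many intervals $I_i$. Each satisfies $A(I_i)\le K|I_i|$: by hypothesis if $\varrho_i=\operatorname{dist}(z_i,M)$, and by (7) otherwise.

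If there is just one interval, we are done. Otherwise $\varrho_0\le4h(I')/c$, and (7) gives $\varrho_i^2\le K|I_i|$ for every interval but the last. Since $\varrho_{i+1}\le2\varrho_i$, we obtain, over all division points,

$$\varrho_i\le Kh(I'),\qquad\sum_i\varrho_i^2\le K|I'|.\tag{9}$$

Let $X$ be $1$-Lipschitz with $X(z(a))=0$. Let $\Pi(y)$ be the orthogonal projection onto the span of $Y_1(y),\dots,Y_k(y)$, and put $Z=X-\Pi X$. On the part of $U$ within $Kh(I')$ of $z(a)$, the field $Z$ is $K$-Lipschitz and $|Z|\le Kh(I')$. The hypothesis of the lemma, applied to $Y_1,\dots,Y_k$, gives $|\langle\Pi X,\dot z\rangle|\le Kh(I')/h\le K$.

Let $q_i$ be the projection of $z_i$ onto $M$ along $T^\perp$, and put $y_i=z_i-q_i$. Then $|y_i|\le2\varrho_i$. The points $q_i,q_{i+1}$ are joined in $M$ by a path of length $O(\varrho_i)$, and $Z$ is normal to $M$. Hence $\langle Z(q_i),q_{i+1}-q_i\rangle=O(\varrho_i^2)$, and

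$$\begin{aligned}\int_{I_i}\langle Z(z),\dot z\rangle dt&=\langle Z(z_i),z_{i+1}-z_i\rangle+O(|I_i|)\\&=\langle Z(q_{i+1}),y_{i+1}\rangle-\langle Z(q_i),y_i\rangle+O(\varrho_i^2+|I_i|).\end{aligned}$$

The main terms telescope. By (9),

$$A(I')\le K|I'|+Kh(I')|I'|^{1/2}.$$

The same bound holds on every subinterval of $I'$. Apply it, together with (7), to one whose endpoints realize the diameter. This gives $h(I')^2\le K|I'|$, and the claim follows.

*Step 3.* For $l=\nu,\dots,0$, we have $A(I')\le K|I'|$ whenever $I'\subset I$ and $h(I')\le c\operatorname{dist}(z(I'),M_1\cup\dots\cup M_l)$. For $l=\nu$ this is (8), and Step 2 with $M=M_l$ passes from $l$ to $l-1$. The case $l=0$ applies to $I$ and completes the induction. ∎

*Lemma 2:* Let $x$ be an $\varepsilon$-trajectory on $I$, and put $\sigma=\varepsilon+\max_IE(x)-\min_IE(x)$. Then

$$A(I)\le K\sigma|I|,\qquad h(I)^2\le K\sigma|I|.$$

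*Proof:* Let $c$ be a value of $E(x)$ on $I$, and put $\mu=\sigma/L\ge\rho$. Let $U$ be the interior of $B_{R+2}$, with the partitions of Assumption 1. Number the finitely many choices $(M_0,\dots,M_{J-1})$ of one manifold per example by $i=1,2,\dots$, and define

$$V_i=\big\{\big(x,\,u,\,(\Phi(x,u)-c)/L,\,i\mu\big):x\in U,\ x+u_j\in M_j\text{ for all }j\big\}.$$

Each $V_i$ is a $C^1$ submanifold, hence relatively open in its closure. Let $\mathcal X$ be the union of these closures, the set $B_{R+2}\times\{0\}$ and the point $(0,0,0,-\mu)$. These pieces are pairwise disjoint. The sets $\mathcal X$ form a definable family with parameters $c,L,\mu$, to which Fact 1 applies.

Let $z(t)=(x(t),0,0,0)$, and let $Y$ be stratified. Then $Y(z)\in\mathbb R^d\times\{0\}$. For almost every $t$, the state in Definition 1 determines a point $z^*$ of some $V_i$ with $|z^*-z|\le K\mu$. The vector $Y(z^*)$ is tangent to $V_i$. By (3), it is orthogonal to $\mathbf n=(g,p,-L,0)$. Therefore

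$$|\langle Y(z),\dot z\rangle|=|\langle Y(z)-Y(z^*),\mathbf n\rangle|\le K\mu L\operatorname{Lip}Y=K\sigma\operatorname{Lip}Y.$$

Rescale time and apply Lemma 1. The diameter bound follows from (7) on subintervals. ∎

The next lemma is the one-variable case of a derivative bound familiar from the construction of Lipschitz stratifications [14].

*Lemma 3:* For a definable family of vector-valued maps $f_a$ on subsets of $\mathbb R$, there is $K_0$ with the following property. For each $a$ there is a set $\Xi_a$ of at most $K_0$ points such that, at every other point $c$ of its domain, $f_a$ is differentiable and

$$|f_a'(c)|\le K_0|f_a(c)|/\operatorname{dist}(c,\Xi_a).$$

*Proof:* It suffices to treat scalar maps. By the monotonicity theorem, choose uniformly finite sets $\Xi_a\ni0$, definably in $a$, with the following property. On each complementary interval, $f_a$ is undefined, or zero, or $C^1$ and nowhere zero with $f_a'/f_a$ monotone and of constant sign.

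Suppose that $|f_a'/f_a|(c)>n/\operatorname{dist}(c,\Xi_a)$. This lower bound persists on one side of $c$ over half that distance. The values of $|f_a|$ at the ends of this interval then differ by a factor of at least $e^{n/2}$. If this occurred for every real $n$, definable choice would give a definable function of exponential growth, which is impossible. ∎

For $b\in\mathbb R^d$, let $\mathcal S(b,c,\theta)$ be the set of states satisfying

$$|u||p|\le\theta,\qquad|\Phi(x,u)-\langle b,x\rangle-c|\le\theta.$$

*Lemma 4:* There is $K$ such that the following holds for all $b,\bar x\in\mathbb R^d$ and $r,\theta,\Lambda>0$. For every $c$ outside a set of measure at most $K/\Lambda$, there is a field $X$ with $\operatorname{Lip}X\le K\Lambda$, $|X|\le\Lambda r$ and

$$|\langle g-b,X(x)\rangle-1|\le2\Lambda\theta$$

for all states in $\mathcal S(b,c,\theta)$ with $|x-\bar x|\le r$.

*Proof:* Call $c$ *bad* if there are $2^d$ such states $(x^i,u^i,p^i)$, not necessarily distinct, for which no vectors $v^i$ satisfy

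$$|v^i-v^l|\le\Lambda|x^i-x^l|,\quad|v^i|\le\Lambda r,\quad|\langle g^i-b,v^i\rangle-1|\le2\Lambda\theta.\tag{10}$$

Choose these states definably in $c$ and all the parameters. Apply Lemma 3, with a common exceptional set $\Xi$, to the maps

$$x^i-x^l,\qquad x^i-\bar x,\qquad u^i,\qquad\Phi(x^i,u^i)-\langle b,x^i\rangle-c.$$

At a bad $c$ with $\operatorname{dist}(c,\Xi)\ge K_0/\Lambda$, each of them satisfies $|f'|\le\Lambda|f|$. If (6) holds there, then $v^i=dx^i/dc$ satisfies (10), a contradiction. So the bad set has measure at most $2K_0^2/\Lambda$.

For any other $c$, apply Fact 2 to the states with the pseudometric $|x-\tilde x|$. The resulting selection depends only on $x$. Extend it to $\mathbb R^d$ and project its values onto the ball of radius $\Lambda r$. ∎

We can now rule out climbing. The induction below is in the spirit of dimension reduction in geometric measure theory. Each step finds one more direction in which the trajectory descends at nearly constant velocity, and subtracts that direction's contribution from the error.

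*Lemma 5:* Every $\varepsilon$-trajectory satisfies $E(x(t'))\le E(x(t))+K\varepsilon$ for $t<t'$.

*Proof:* A *$k$-climb with tolerance $\omega$ and bound $B$* consists of an $\varepsilon$-trajectory on an interval $I$, numbers $T\ge|I|$ and $\Delta\ge\varepsilon/\omega$, orthonormal vectors $e_1,\dots,e_k$, a vector $b$ in their span, and fields $Y_1,\dots,Y_k$ on $x(I)$, such that:

1) the function $F(t)=E(x(t))-\langle b,x(t)\rangle$ is minimal at the left end of $I$ and maximal at the right end, and the difference is $\Delta$;
2) $|b|\le B\sqrt{\Delta/T}$, $|Y_i-e_i|\le\omega$ and $\operatorname{Lip}Y_i\le\omega/\sqrt{\Delta T}$;
3) $|\langle Y_i(x),\dot x+b\rangle|\le\omega\sqrt{\Delta/T}$ almost everywhere.

If the lemma is false, $0$-climbs of every tolerance exist. Suppose that $k$-climbs of every tolerance exist with a fixed bound $B$. We show that $k<d$ and that the same is true for $k+1$, with another fixed bound. This leads to a contradiction. Constants below may depend on $B$.

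Take a small $\delta<1/4$ and a $k$-climb with $\omega=\delta^2$. Measure errors in units of $\Delta$, time in units of $T$, and length in units of $\sqrt{\Delta T}$. The estimates in Lemmas 2 and 4 are unchanged, so we may compute with $\Delta=T=1$ and $\varepsilon\le\delta^2$. Measure levels of $F$ from its initial value, so that $F$ runs from $0$ to $1$.

On a subinterval $I'$ where $F$ oscillates by at most $\theta\ge\varepsilon$, Lemma 2 gives

$$A(I')+h(I')^2\le K\big(\theta+h(I')\big)|I'|.\tag{11}$$

In particular, $h(I)\le K$.

Let $\tau(c)$ be the first time at which $F=c$. Then $\int_\delta^1(\tau(c)-\tau(c-\delta))\,dc\le\delta$, so the integrand exceeds $4\delta$ only on a set of measure at most $1/4$. Apply Lemma 4 to a ball of radius $K$ containing $x(I)$, with $\theta=2\delta$ and with $\Lambda$ a constant for which the exceptional set has measure at most $1/4$. Choose $c\in[\delta,1]$ outside both sets.

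Let $a'=\tau(c)$, and let $a$ be the last earlier time at which $F=c-\delta$. The interval $I'=[a,a']$ has length $T'\le4\delta$, and $c-\delta\le F\le c$ on it. Now (11) gives $h(I')\le K\delta$, and then

$$A(I')\le K\delta T',\qquad h(I')\le K\sqrt{\delta T'}.\tag{12}$$

The field from Lemma 4 satisfies, on $I'$,

$$|X|+\operatorname{Lip}X\le K,\qquad\langle X(x),\dot x+b\rangle=-1+O(\delta).\tag{13}$$

Subtract from $X$ a combination of the $Y_i$ with bounded constant coefficients so that $v=X(x(a))$ is orthogonal to $e_1,\dots,e_k$. By 2) and 3), this is possible and preserves (13). Since $\langle v,b\rangle=0$, we have $\langle X(x),b\rangle=O(\delta)$ on $I'$. Integrating (13) and using (12), we obtain

$$\langle v,x(a')-x(a)\rangle=-T'(1+O(\delta))\le-T'/2.\tag{14}$$

Hence $v\ne0$, and so $k<d$. With $\phi=\sqrt{\delta/T'}\ge1/2$, relations (12) and (14) also give $1/|v|\le K\phi$. Define

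$$e_{k+1}=v/|v|,\qquad Y_{k+1}=X/|v|,\qquad b'=b+v/|v|^2.$$

We check the conditions with $(\delta,T',b')$ in place of $(\Delta,T,b)$. We have $\varepsilon/\delta\le\delta$ and $|b'|\le K\phi$. On $I'$,

$$\operatorname{Lip}Y_{k+1}\le K\phi=\frac{K\delta}{\sqrt{\delta T'}},\qquad|Y_{k+1}-e_{k+1}|\le K\phi\,h(I')\le K\delta,$$

$$\langle Y_{k+1},\dot x+b'\rangle=\frac{-1+O(\delta)+\langle Y_{k+1},e_{k+1}\rangle}{|v|}=O(\delta\phi).$$

For $i\le k$, the bounds on $Y_i$ in 2) persist because $\delta T'\le1$. Also $|\langle Y_i,\dot x+b'\rangle|\le\omega+\omega/|v|\le K\omega\phi$.

Finally, (14) shows that $E(x)-\langle b',x\rangle$ increases by at least $\delta$ from $a$ to $a'$. So 1) holds, with difference $\delta$, on a subinterval of $I'$. We have obtained a $(k+1)$-climb with tolerance $K\delta$ and a bound independent of $\delta$. ∎

*Proof of Theorem 1:* Join $w_i$ to $w_{i+1}$ at constant speed in time $\eta_i$. For small $\bar\eta$, the inner iterates of cycle $i$ lie within $K\eta_i\le1$ of $w_i$. On this segment $\dot x=-\sum_jp_j$, where $p_j\in D_j(y_j)$ and $y_j$ is the inner iterate at which example $j$ is used. With $u_j=y_j-x(t)$, the curve is an $\varepsilon$-trajectory with $L=K$ and $\rho,\varepsilon\le K\eta_{m,n}$.

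By Lemma 5, the error along it lies between $E(w_n)-K\varepsilon$ and $E(w_m)+K\varepsilon$. Lemma 2 now gives

$$|w_n-w_m|^2\le Kt_{m,n}\big(E(w_m)-E(w_n)+K\eta_{m,n}\big),$$

which is (4).

For part 2), let $\bar E=\max_{m\le i\le n}E(w_i)$, which we may assume positive. Assumption 2 gives

$$|w_{i,l+1}-w_{i,l}|\le K\eta_i\big(\sqrt{\bar E}+|w_{i,l}-w_i|\big).$$

By induction on $l$, $|w_{i,l}-w_i|\le K\eta_i\sqrt{\bar E}$. We may therefore take $L=K\sqrt{\bar E}$ and $\rho=K\eta_{m,n}\sqrt{\bar E}$. Since each $\sqrt{E_j}$ is Lipschitz, $|\Phi-E|\le K\eta_{m,n}\bar E$. Lemma 5 gives $\bar E\le E(w_m)+K\eta_{m,n}\bar E$, and the claim follows for small $\bar\eta$. ∎

### B. Proof of Theorem 2

Put $\lambda(c)=\min\{1,\operatorname{dist}(c,\mathcal C_R)\}$. The next lemma plays the role of a Łojasiewicz inequality. As in Kurdyka's argument [17], we follow a definable curve of worst cases toward a critical value.

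*Lemma 6:* There are $\delta,\kappa\in(0,1/2)$ and $\rho_0>0$ with the following property. Let $\lambda=\lambda(c)>0$. If an $\varepsilon$-trajectory with $\varepsilon\le\delta\lambda$ and $\rho\le\rho_0$ satisfies $|E(x)-c|\le\delta\lambda$ on $I$, then $|I|\le K\lambda^{2\kappa-1}$.

*Proof:* We construct a field $X$ such that, along the trajectory,

$$\operatorname{Lip}X\le K,\qquad|X|\le K\lambda^\kappa,\qquad\langle g,X(x)\rangle\ge\lambda/2.\tag{15}$$

First let $c=c_0\pm\lambda$, with $c_0\in\mathcal C_R$ and the sign fixed. Given parameters $\Lambda,\theta,\mu>0$, call $\lambda$ *bad* if some $2^d$ states in $\mathcal S(0,c,\theta\lambda)$ admit no vectors with

$$|v^i-v^l|\le\Lambda|x^i-x^l|,\quad|v^i|\le\mu,\quad|\langle g^i,v^i\rangle-\lambda|\le2\Lambda\theta\lambda.\tag{16}$$

Choose such states definably, and apply Lemma 3 as in the proof of Lemma 4. The constant $K_0$ is independent of the parameters, so we may fix $\Lambda=K_0$ and $\theta=1/(4K_0)$.

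Suppose that, for some $\mu$, arbitrarily small $\lambda$ are bad. By definability, all small $\lambda$ are then bad. For small $\lambda$, (6) holds and $\operatorname{dist}(c,\Xi)\ge\lambda$. Thus $v^i=\lambda\,dx^i/dc$ satisfies the first and third conditions in (16). It also satisfies the second, because $v^i\to0$ for a bounded definable curve $x^i$. This is a contradiction.

Consequently, the infimum of those $\mu$ for which $\lambda$ is not bad tends to zero with $\lambda$. Being definable, it is less than $\lambda^\kappa$ for some $\kappa\in(0,1/2)$ and all small $\lambda$. Fact 2 gives (15) for $\lambda$ below some $\lambda_0>0$, provided that $2\delta\le\theta$. Since $\mathcal C_R$ is finite, the constants can be chosen the same for all $c_0$ and both signs.

If $\lambda\ge\lambda_0$, the trajectory lies in the compact set $\{x\in B_R:\lambda(E(x))\ge\lambda_0/2\}$, which contains no critical point. At each of its points, some vector has inner product at least $2$ with every element of $\sum_jD_j(x)$. By closedness and local boundedness of the $D_j$, its inner product with $g$ is at least $1$ for nearby states with small $u$. A finite partition of unity gives one Lipschitz field and one $\rho_0$ for which (15) holds.

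Finally, (15) and Lemma 2 yield

$$\frac\lambda2|I|\le-\int_I\langle X(x),\dot x\rangle dt\le K\lambda^\kappa\sqrt{\lambda|I|}+K\delta\lambda|I|,$$

with $K$ independent of $\delta$. For small $\delta$ the last term is absorbed. ∎

*Proof of Theorem 2:* Use the trajectory from the proof of part 1) of Theorem 1. Let $\lambda\le1$ be at least a large constant times $\eta_{m,n}$. Then $\lambda(E(x))\ge\lambda/2$ throughout every cycle counted in (5).

Cover $\{c\in E(B_R):\lambda(c)\ge\lambda/2\}$ by intervals with centers $c$ in this set and radii $\delta\lambda(c)/2$. A bounded number suffices for each dyadic size of $\lambda(c)$. By Lemma 5, between its first and last visits to one such interval, the error stays within $\delta\lambda(c)$ of $c$. By Lemma 6, this period lasts at most $K\lambda(c)^{2\kappa-1}$. Summing the geometric series proves (5) with $\alpha=1-2\kappa$. ∎

### C. Proof of Theorem 3

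From now on, $K$ and $\bar\eta$ are fixed constants valid in both Theorems 1 and 2. Put

$$\lambda_{m,n}=\max\{K\eta_{m,n},(2K/t_{m,n})^{1/\alpha}\}.$$

If $\lambda_{m,n}\le1$, the sum in (5) with $\lambda=\lambda_{m,n}$ is at most $t_{m,n}/2$. Hence some $i\in[m,n)$ satisfies

$$\operatorname{dist}(E(w_i),\mathcal C_R)<\lambda_{m,n},\qquad E(w_n)\le E(w_i)+K\eta_{m,n}.\tag{17}$$

Choose $B_R$ containing the run. By (4), $\limsup_nE(w_n)\le E(w_m)+O(m^{-\gamma})$. Thus $E(w_m)$ has a limit $E_\infty$, and $E(w_m)\ge E_\infty-O(m^{-\gamma})$.

Apply (17) with $m=\lfloor n/2\rfloor$, for which $t_{m,n}$ has order $n^{1-\gamma}$. It shows that $E_\infty\in\mathcal C_R$. For large $i$, the critical value nearest to $E(w_i)$ is $E_\infty$. Therefore

$$|E(w_n)-E_\infty|=O\big(n^{-\gamma}+n^{-(1-\gamma)/\alpha}\big).$$

This proves part 1). For $m<n\le2m$, inequality (4) then gives

$$|w_n-w_m|^2=O\big(m^{1-2\gamma}+m^{-(1-\gamma)(1/\alpha-1)}\big).$$

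If $\gamma>1/2$, both exponents are negative, and summation over dyadic blocks shows that $w_m$ converges. If the limit were not critical, some fixed vector $v$ would satisfy $\langle v,w_{m+1}-w_m\rangle\le-\eta_m$ for all large $m$. This contradicts $\sum\eta_m=\infty$. ∎

### D. Proof of Theorem 4

Put $e_m=E(w_m)-E^*$. Since $E^*\le E_m^{\rm best}\le E(w_m)$,

$$\underline\beta\delta_m/C^2\le\eta_m\le2(e_m+\delta_m)/C^2.\tag{18}$$

Choose $R$ with $\{E\le E(w_0)+1\}\subset B_{R-1}$. Since $\mathcal C_R$ is finite, there is $a\in(0,1/2)$ such that $\mathcal C_R$ misses $(E^*,E(w_0)+2a]$. Take $C^2\ge16K$ so large that

$$\eta^\#=2\big(e_0+1+\sup_m\delta_m\big)/C^2\le\min\{\bar\eta,a/K\},$$

and that a cycle starting in $B_R$ with rate at most $\eta^\#$ moves the weights by at most $1$.

Suppose that $E(w_i)\le E(w_0)+a$ for all $i\le m$. Then these $w_i$ lie in $B_{R-1}$, their rates are at most $\eta^\#$, and $w_{m+1}\in B_R$. Theorem 1 gives $E(w_{m+1})\le E(w_0)+a$. By induction, this bound always holds and the weights are bounded.

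When $t_{m,n}$ is large, $\lambda_{m,n}\le a$, so the critical value in (17) must be $E^*$. With $M_m=\sup_{i\ge m}e_i$, relations (17) and (18) give

$$e_n\le\tfrac14\Big(M_m+\sup_{i\ge m}\delta_i\Big)+(2K/t_{m,n})^{1/\alpha}.$$

By (18), $t_{m,n}\to\infty$ as $n\to\infty$. Letting $n\to\infty$ and then $m\to\infty$ gives $\limsup e_n\le\frac14\limsup e_n$. Hence $e_n\to0$.

If $\delta_m=(m+1)^{-\gamma}$ with $\gamma\le1/2$, take the supremum over $n\ge2m$ to get $M_{2m}\le\frac14M_m+O(m^{-\gamma})$. Since $2^\gamma<4$, iteration gives $M_m=O(m^{-\gamma})$. ∎

## V. Illustrative Examples

### A. The Orders Are Attained

Take one ReLU neuron with output $\max(wx,0)$, the squared loss, and the two examples $x=1$ and $x=-1$, in this order, both with target $-1$. Then $E(w)=1+|w|+w^2/2$. If $0<w_m\le\eta_m\le1/2$, the first update makes the weight negative, and the second gives

$$w_{m+1}=(1-\eta_m)^2w_m+\eta_m^2.$$

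With a constant rate $\eta$ and an arbitrarily small $w_0>0$, the weights tend to $\eta/(2-\eta)$. The error thus rises from nearly $1$ to more than $1+\eta/2$. So the order $\eta$ cannot be improved in either part of Theorem 1, or in the threshold of Theorem 2.

Now let $\eta_m=(m+4)^{-1/2}$ and $w_0=1/2$. The ratio $q_m=w_m/\eta_m$ obeys

$$q_{m+1}=\sqrt{1+\eta_m^2}\,\big((1-\eta_m)^2q_m+\eta_m\big),$$

which preserves $[1/2,1]$. Hence $E(w_m)-E^*\ge\eta_m/2$, and the rate $m^{-1/2}$ in Theorem 3 is exact for this schedule.

### B. Lipschitz Continuity Is Not Enough

Let $E_0(w)=w+\psi(w)$ and $E_1(w)=-\psi(w)$, so that $E(w)=w$. If $\psi(w)=3\operatorname{dist}(w-\eta,5\eta\mathbb Z)$, one cycle at rate $\eta$ sends $0$ to $2\eta$ and then to $5\eta$. The error climbs by $5\eta$ for every tooth of $\psi$.

For each $k\ge1$, take a block of $2^k$ teeth built for $\eta=4^{-k}$, with a margin of width $\eta$ at each end. Place these blocks on disjoint intervals of finite total length and join them into one Lipschitz function $\psi$. At the rate $4^{-k}$, a run starting in block $k$ climbs by $5\cdot2^k\eta$. So (4) fails for every $K$ and $\bar\eta$, although $E$ is linear. A restriction on the individual errors, such as Assumption 1, is therefore needed.

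## VI. Conclusion

For piecewise analytic networks and weights in a fixed ball, online BP with small learning rates satisfies a descent inequality whose error term is linear in the largest rate and independent of the duration of training. For bounded runs, this gives the last-iterate rate $O(m^{-1/2})$ toward a critical value with rates of order $m^{-1/2}$. For coercive errors without nonoptimal critical values at or below the initial error, it gives global convergence of the dynamic rule of [4] with a large scaling constant.

The constants come from stratification theory, and the proof does not estimate them in terms of network size. Such estimates, and the case of unbounded weights, are not treated here.
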